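# Almost All Square Boolean Matrices Are Determined by Their Pareto Singular Values

Claude

*Autonomous unpublished manuscript*

The Pareto singular values of a matrix $B$ are the critical values of the problem of minimizing $\langle u,Bv\rangle$ over nonnegative unit vectors. We ask whether this finite set of real numbers determines $B$. For a proportion tending to one of the Boolean matrices $B$ of order $n$, we prove that every Boolean matrix of the same order with the same Pareto singular values is obtained from $B$ or $B^\top$ by permuting rows and columns. We also prove that almost every graph is determined, among graphs of the same order, by its complementarity spectrum. In both cases, polynomially many of the largest values suffice. One ingredient is an unconditional proof that the characteristic polynomial of a large uniformly random graph is irreducible with probability bounded away from zero.

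Keywords: Pareto singular value, complementarity spectrum, Boolean matrix, spectral determination, random graph, irreducible polynomial.

Mathematics Subject Classification: 05C50, 05C60, 15A18, 60B20, 90C33.

## 1. Introduction

Singular values are unaffected by transposition and by permutations of rows and columns. For a Boolean matrix, that is, one with entries in $\{0,1\}$, one may ask whether nothing else is lost. The symmetric counterpart asks whether a graph is determined by the eigenvalues of its adjacency matrix. Both answers are negative in general. A well-known conjecture says that the second is positive for almost all graphs, cf. van Dam and Haemers [6]. Koval and Kwan [10] obtain exponentially many such graphs, which is a vanishing proportion. We answer the corresponding "almost all" questions when singular vectors and eigenvectors are constrained to be nonnegative.

### 1.1. The cone-constrained version

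The following concepts come from Seeger and Sossa [16] and Seeger [14], respectively.

**Definition 1.1.** The set $\mathrm{PSV}(B)$ of *Pareto singular values* of $B$ consists of the reals $\sigma$ such that
$$0\le u\perp(Bv-\sigma u)\ge0,\qquad 0\le v\perp(B^\top u-\sigma v)\ge 0$$
for some unit vectors $u,v$. A real $\lambda$ is a *Pareto eigenvalue* of a square matrix $A$ if $0\le x\perp(Ax-\lambda x)\ge0$ for some $x\ne0$. The *complementarity spectrum* of a graph is the set of Pareto eigenvalues of its adjacency matrix.

For a simple graph $G$, let $A_G$, $\varphi_G$ and $\rho(G)$ be its adjacency matrix, characteristic polynomial and spectral radius. Put
$$\mathcal R(G)=\{\rho(H):H\text{ is a nonempty induced subgraph of }G\}.$$
We identify a Boolean matrix with the bipartite graph whose two sides are its rows and its columns.

**Proposition 1.2.** *The complementarity spectrum of $G$ is $\mathcal R(G)$. If $G$ is the bipartite graph of $B$, then $\mathrm{PSV}(B)\setminus\{0\}=\mathcal R(G)\setminus\{0\}$.*

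**Proof.** By [14, Theorem 4.1] and [16, Proposition 3.3], the values in question are the eigenvalues of induced subgraphs that admit a positive eigenvector. Such an eigenvalue is the spectral radius. Conversely, the spectral radius of a graph is that of a connected component, which has a positive Perron vector. □

The set $\mathcal R(G)$ records neither multiplicities nor the subgraphs from which its elements come. The inverse problem therefore consists in recovering a graph from unlabeled numbers.

**Example 1.3.** Fernandes, Júdice and Trevisan [9] ask whether connected graphs are determined by their complementarity spectra. See Seeger [15] for further analysis and Pinheiro et al. [13] for positive answers for special families. The analogous statement for strongly connected digraphs is false [4]. A positive answer for all connected graphs would imply the reconstruction conjecture, since the vertex-deleted subgraphs of $G$ determine $\varphi_G$, cf. Tutte [19]. □

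**Example 1.4.** A matrix of order $n$ can have $(2^n-1)^2$ Pareto singular values [16, Theorem 3.5], far more than it has entries. Seeger and Sossa [17] use these values, in the Boolean case, to study the structure of bipartite graphs. □

In neither setting do we know an earlier determination result that covers a positive proportion of the objects. Our main result covers almost all of them. When a set has fewer than $N$ elements, its "$N$ largest elements" are all its elements.

**Theorem 1.5.** *Each of the following properties holds for a proportion of the objects that tends to $1$ as $n\to\infty$.*

(a) *For Boolean matrices $B$ of order $n$: if $B'$ is Boolean of order $n$ and has the same $2n^3$ largest Pareto singular values as $B$, then $B'$ is obtained from $B$ or $B^\top$ by permuting rows and columns.*

(b) *For graphs $G$ on $n$ vertices: if $G'$ has $n$ vertices and the complementarity spectra of $G$ and $G'$ have the same $n^2$ largest elements, then $G'$ is isomorphic to $G$.*

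The starting point is that an irreducible characteristic polynomial can be read off from its largest root. Section 2 shows that a positive fraction of the relevant subgraphs have an irreducible polynomial. Section 3 shows how to recognize which of these subgraphs are nested, and how to rebuild a graph from their polynomials. Section 4 completes the proof.

**Remark 1.6.** Irreducibility with probability tending to one is proved under the extended Riemann hypothesis by Eberhard [7] for matrices with independent entries, and by Ferber et al. [8] for symmetric sign matrices. Eberhard also has an unconditional version for entries that are uniform modulo four primes. Our use of several primes follows [7] and Bary-Soroker, Koukoulopoulos and Kozma [2]. The corank process and the decoupling argument go back to Costello, Tao and Vu [5], and the idea of following a short list of primes is taken from Nguyen and Wood [11]. The link between irreducibility and reconstruction is due to Tutte [19]. Rational orthogonal matrices are used in the spirit of Wang [21], and the final gluing argument is that of Bollobás [3]. □

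## 2. General theory of random characteristic polynomials

We write "whp" for "with probability tending to one", and "tight" for "bounded in probability". Put $e(x)=\exp(2\pi ix)$, and let $F^{I,J}$ be the submatrix of $F$ with rows in $I$ and columns in $J$.

We use two standard facts on a uniformly random Boolean vector $b$. First, if $W$ is an affine subspace of codimension $u$ over any field, then
$$\mathbb P(b\in W)\le2^{-u},\tag{1}$$
cf. Odlyzko [12]. Second, if $F$ is real symmetric and $I\cap J=\emptyset$, two applications of the Cauchy–Schwarz inequality give
$$|\mathbb E\,e(b^\top Fb)|^4\le\mathbb E\prod_{i\in I}\cos^2\big(2\pi(F^{I,J}\xi)_i\big),\tag{2}$$
where $\xi$ is the difference of two independent uniform vectors of $\{0,1\}^J$.

We treat two models of a random graph $H$ together, with $k\to\infty$.

* In the *symmetric model* ($\kappa=0$), $H$ is uniform on $k$ vertices. The adjacency matrix of its first $j$ vertices is $N_j=M_j$.
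* In the *bipartite model* ($\kappa=1$), $H$ is a uniform Boolean matrix with $k$ columns and $m\in\{k,k+1\}$ rows. Its first $j$ columns form $B_j$, and we put $N_j=B_j^\top B_j$ and $M_j=B_jB_j^\top$.

Let $f_j(z)=\det(zI-N_j)$ and $f_H=f_k$. Thus $\varphi_H=f_H$ in the first model, and $\varphi_H(z)=z^{m-k}f_H(z^2)$ in the second. Let $\mathcal F_j$ be generated by the first $j$ vertices or columns, and let $b$ be the Boolean vector describing the next one. A Schur complement gives
$$f_{j+1}/f_j=z-z^\kappa\,b^\top R\,b,\qquad R=(zI-M_j)^{-1}.\tag{3}$$
An index $j$ is *late* if $k-j$ stays bounded.

### 2.1. Reduction modulo odd primes

A *place* over $p$ is a monic irreducible $\psi\in\mathbb F_p[z]$, and $|\psi|=p^{\deg\psi}$. The place $z$ in the bipartite model is *exceptional*, and all others are *ordinary*. Given a place with a root $\lambda$, put $Y_j=\dim\ker(N_j-\lambda I)$. Then $\psi\mid f_j$ exactly when $Y_j>0$.

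**Lemma 2.1.** *For an ordinary place of degree $d$, put $\gamma_d=\frac54\,2^{-d/2}$. Given $\mathcal F_j$ with $Y_j=1$, the next $t$ values of $Y$ are all positive with probability at most $\gamma_d^t$. Moreover,*
$$\mathbb P(Y_j>u)\le9\cdot2^{-du/2},\qquad\mathbb P(Y_{j-t},\dots,Y_j>0)\le9\gamma_d^t\tag{4}$$
*for integers $u,t\ge0$. For every place,*
$$\mathbb P(Y_{j-2t},\dots,Y_j>0)\le10\,(0.9)^t.\tag{5}$$

**Proof.** The matrix $N_{j+1}$ borders $N_j$ by $b$ or $B_j^\top b$. Hence $Y_{j+1}\le Y_j+1$, and $Y_{j+1}=Y_j-1$ unless the border is orthogonal to the eigenspace. In that case it is orthogonal to all $d$ conjugate eigenspaces, and $B_j$ is injective on their sum if the place is ordinary. By (1), this has probability at most $2^{-dY_j}$. With $\theta=2^{d/2}$, it follows that
$$\mathbb E\big[\theta^{Y_{j+1}}1_{\{Y_{j+1}>0\}}\mid\mathcal F_j\big]\le\gamma_d\,\theta^{Y_j}\quad\text{when }Y_j\ge1.$$
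Iteration gives the first assertion. Summing over the last zero of $Y$ gives (4).

For the exceptional place, the argument works up to time $j-t$ if $B_{j-t}$ is injective. By (1), injectivity fails with probability at most $2^{-t}$. This gives (5). □

Fix $p$, and choose an integer $r_0$ with $p\,2^{-r_0/2}\le1/2$. By (4),
$$\mathbb P(Y_j>r_0\text{ at some place of degree}\ge D)\le18\cdot2^{-D}\qquad(D\ge2).\tag{6}$$
Also $\dim\ker M_j\le\dim\ker N_j+O(1)+\dim\ker B_j$ for late $j$ in the bipartite model, and $\ker B_j\subseteq\ker N_j$. So (5) and (6) show that, for late $j$, the largest dimension of an eigenspace of $M_j$ over $\overline{\mathbb F}_p$ is tight.

Let $\mathcal P$ be a fixed finite set of odd primes. Consider tuples $g=(g_p)_{p\in\mathcal P}$ of monic polynomials $g_p\in\mathbb F_p[z]$, and put $|g|=\prod p^{\deg g_p}$. Call $g$ *admissible* at time $j$ if the following holds for each $p$: for every nonzero $w\in\mathbb F_p[z]$ with $\deg w\le\deg g_p$, the matrix $w(M_j)$ has rank at least $k/2$ on the largest invariant subspace on which $g_p(M_j)$ is invertible.

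**Lemma 2.2.** *There is $c=c(\mathcal P)>0$ such that, for late $j$, whp the following holds for all admissible $g$.*

(a) *If each $g_p$ is coprime to $z^\kappa f_j$, then*
$$\mathbb P\big(g_p\text{ divides }f_{j+1}\bmod p\text{ for all }p\in\mathcal P\;\big|\;\mathcal F_j\big)=|g|^{-1}+O(e^{-ck}).\tag{7}$$

(b) *If $\mathcal P=\{p\}$ and $g_p=\psi^u$, then the multiplicity of $\psi$ in $f_{j+1}$ exceeds that in $f_j$ by at least $u$ with conditional probability at most $p^{1-u}+O(e^{-ck})$.*

**Proof.** Whp, for each $p\in\mathcal P$,
$$\operatorname{rank}_{\mathbb F_p}M_j^{I,J}\ge\frac{k}{20p}\quad\text{whenever }I\cap J=\emptyset\text{ and }|I|,|J|\ge\frac{k}{4p}.\tag{8}$$
Indeed, by (1), $t$ independent Boolean rows of length at least $t$ have rank at most $t/2$ with probability at most $2^{t-t^2/4}$. In the bipartite model, apply this to the rows in $J$ and then expose those in $I$. The product has rank below $t/4$ with conditional probability at most $2^{t-t^2/8}$. A union bound gives (8). We condition on $\mathcal F_j$, assume (8), and write $M=M_j$.

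Let $X=f_{j+1}/f_j$. For $\deg h<\deg g_p$, let $\ell_h(X)\in\mathbb F_p$ be the sum of the residues of $hX/g_p$ at the roots of $g_p$. If $g_p$ divides the reduced numerator of $X$, all the $\ell_h(X)$ vanish. The converse holds in case (a). By (3) and Fourier inversion over the tuples $(h_p)$, it is enough to estimate
$$\mathbb E\,e\Big(\sum_p b^\top F_p\,b/p\Big),\qquad F_p=\ell_{h_p}(z^\kappa R).\tag{9}$$

The matrix $F_p$ is a polynomial in $M$. On the subspace where $g_p(M)$ is invertible, the residue theorem shows that it equals $-M^\kappa h_p(M)g_p(M)^{-1}$ plus a scalar. Suppose that, for some $p$, the polynomial $z^\kappa h_p$ is not a scalar multiple of $g_p$. This excludes only the zero tuple in (a), and at most $p$ polynomials in (b). By admissibility, $F=F_p$ satisfies
$$\operatorname{rank}(F-aI)\ge k/2\quad\text{for all }a\in\mathbb F_p.$$

Let $F^{I,J}$ be an invertible submatrix with $I\cap J=\emptyset$ and with maximal order $s$. For distinct $i,i'\notin I\cup J$, maximality gives $F_{ii'}=F^{i,J}(F^{I,J})^{-1}F^{I,i'}$. Thus $F$ differs from a diagonal matrix $\Delta$ by a matrix of rank at most $5s$. Consequently, $\Delta M-M\Delta$ has rank at most $10s$.

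Let $a$ be the most frequent diagonal entry of $\Delta$, and let $U$ be the set where it occurs. Then $|U|\ge k/(2p)$ and $|U^c|\ge k/2-5s$. The $(U,U^c)$ block of the commutator has the same rank as $M^{U,U^c}$. By (8), we get $s\ge k/(200p)$.

Now apply (2) to (9). If $(F^{I,J}\xi)_i\ne0$ modulo $p$, the $i$-th factor is at most $\cos^2(\pi/P)$, where $P$ is the product of the primes in $\mathcal P$. The vector $F^{I,J}\xi$ takes each value with probability at most $2^{-s}$. For small $c_1>0$, at most $2^{s/2}$ vectors have fewer than $c_1s$ nonzero entries. Hence (9) is $O(e^{-ck})$. □

### 2.2. Absence of small factors

**Theorem 2.3.** *There is an absolute constant $\varepsilon\in(0,1/10)$ such that, in both models, whp $f_H$ has no factor in $\mathbb Z[z]$ of degree between $1$ and $\varepsilon k$. In the bipartite model, the probability that $f_H(z)$ is irreducible but $f_H(z^2)$ is reducible tends to zero.*

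**Proof.** *Step 1: the range of (7).* The multiplicity of a fixed place $\psi$ in $f_j$ is tight for late $j$. Indeed, by (5), it vanishes at one of the preceding $2t$ times, except with probability $10(0.9)^t$. While it stays bounded, $\psi^u$ is admissible whp for fixed $u$, because eigenspace dimensions are tight. By Lemma 2.2(b), all subsequent increments are less than $u$, except with probability $2tp^{1-u}+o(1)$.

Combining this with (6), we see that $\dim\ker w(M_j)\le r_0\deg w+o(k)$ whp, simultaneously for all nonzero $w$. Therefore there is $\varepsilon=\varepsilon(\mathcal P)>0$ such that whp (7) holds for all tuples coprime to $z^\kappa f_j$ with $\deg g_p\le2\varepsilon k$. We discard the event, of probability $o(1)$, that this fails at one of the boundedly many late times used below.

In Steps 2 and 3, $\mathcal P$ consists of the first $r=800$ odd primes. We take $\varepsilon$ small enough for errors of the form $C^{\varepsilon k}e^{-ck}$, with $C=C(\mathcal P)$, to be exponentially small.

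*Step 2: repeated places.* Choose $T$ with $p\,2^{-T/2}\le1/2$ for all $p\in\mathcal P$. Let $\psi$ have degree $d\in[D,\varepsilon k]$, where $D\ge2$. Considering the last zero of $Y$, and using (7) and Lemma 2.1, we obtain
$$\mathbb P(\psi\mid f_{k-1},\ \psi\mid f_k)\le9\gamma_d\,\big(|\psi|^{-1}+O(e^{-ck})\big)+9\gamma_d^T.$$
By (7), we also have $\mathbb P(\psi\nmid f_{k-1},\ \psi^2\mid f_k)\le|\psi|^{-2}+O(e^{-ck})$. There are at most $p^d$ places of degree $d$ over $p$. So the sum of these bounds tends to zero as $k\to\infty$ and then $D\to\infty$.

In view of Step 1, we can choose $D$ and then $s$ so that the following holds with probability as close to one as we wish. For each $p\in\mathcal P$, the places of degree below $D$ contribute total degree at most $s$ to $f_k$. Every other place of degree at most $\varepsilon k$ that divides $f_k$ is simple and does not divide $z^\kappa f_{k-1}$.

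*Step 3: factors of unbounded degree.* Condition on $\mathcal F_{k-1}$. If $\psi\nmid z^\kappa f_{k-1}$, let $I_\psi$ be the indicator of $\psi\mid f_k$. For the other places, let the $I_\psi$ be independent auxiliary Bernoulli variables of mean $1/|\psi|$. For a squarefree tuple $g$ with all degrees at most $2\varepsilon k$, the product $I_g=\prod_{\psi\mid g}I_\psi$ has mean $|g|^{-1}+O(e^{-ck})$.

Let $d\le\varepsilon k$ be large. Let $\tau$ count the squarefree tuples with $I_g=1$ and $d-s\le\deg g_p\le d$ for all $p$. On the event of Step 2, an integer factor of degree $d$ forces $\tau\ge1$.

Let $\mathcal Q$ be the set of places over $\mathcal P$ of degree at most $\sqrt d$. Let $\omega(g)$ count those dividing $g$, and put
$$\Omega=\sum_{\psi\in\mathcal Q}I_\psi,\qquad L=\sum_{\psi\in\mathcal Q}|\psi|^{-1}=\frac r2\log d+O(1).$$
With $l=\lfloor L/10\rfloor$, Markov's inequality for $\binom{\Omega}{l}$ gives
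$$\mathbb P(\Omega>1.2L)\le1.1^{-l}+O(C^de^{-ck}).\tag{10}$$

We next use Bonferroni's inequalities. For $x_i\in[0,1]$, the expansion of $\prod(1-x_i)$ truncated at an even order $J$ is an upper bound, and its excess is at most $(\sum x_i)^{J+1}/(J+1)!$. Take $J=2\lceil\log^2d\rceil$, and apply this to $\prod(1-I_\psi/2)$ over the places of $\mathcal Q$ not dividing $g$. All resulting moduli have degree at most $2d$, and there are at most $C^d$ terms. Since $|\psi|\ge3$, we get
$$\mathbb E\big[I_g2^{-\Omega}\big]\le2e^{-L/2}\,|g|^{-1}(3/5)^{\omega(g)}+O(C^de^{-ck}).$$
The same truncation shows that $(3/5)^{\omega(g)}$ has average at most $2e^{-2L/5}$ over all monic tuples with prescribed degrees in $[d-s,d]$. Hence
$$\mathbb E\big[\tau2^{-\Omega}\big]\le4(s+1)^re^{-0.9L}+O(C^de^{-ck}).$$
Since $1.2\log2<0.84$, this and (10) give
$$\mathbb P(\tau\ge1)\le C_se^{-L/200}+O(C^de^{-ck})\le C_s'd^{-2}+O(C^de^{-ck}).$$
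Summing over $d$ shows that factors of degree in $[D_1,\varepsilon k]$ have arbitrarily small probability when the constant $D_1$ is large.

*Step 4: factors of bounded degree.* We now use other fixed primes, and only moduli of bounded degree.

Over a fixed finite field and for fixed $K$, whp no eigenvector of $M_j$ has at most $K$ nonzero entries. Indeed, there are polynomially many candidates $y$. By (1), it is exponentially unlikely that $M_jy$ vanishes outside the support of $y$. In the bipartite model, one first exposes the rows in the support to get $B_j^\top y\ne0$.

If $y$ is a vector over $\mathbb F_p$ with at least $K$ nonzero entries, then $|\mathbb E\,e(y^\top b/p)|\le\cos^K(\pi/p)$. This has two consequences at late times.

* At an ordinary place with $Y_j=1$, the probability that $Y_{j+1}>0$ is at most $1/p+o(1)$. To see this, apply the estimate to a component of the eigenvector in a basis of the field over $\mathbb F_p$.
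* At the exceptional place with $Y_j=0$, that probability is at most $2/p+o(1)$. Here $\det N_{j+1}=(b_0^\top b_0)\det N_j$, where $b_0$ is the projection of $b$ onto the nondegenerate space $\ker B_j^\top$. This space has bounded positive dimension, so $b_0$ is asymptotically uniform on it.

Consider the last zero of $Y$ within $2\lceil\sqrt p\,\rceil$ steps, and use (5) and (7). The probability that some place over $p$ of degree below $D_1$ divides both $z^\kappa f_{k-1}$ and $f_k$ is then
$$O\big(p^{D_1}(0.9)^{\sqrt p}+D_1p^{-1/2}\big)+o(1).\tag{11}$$
By (7), the remaining places of degree below $D_1$ divide $f_k$ asymptotically independently, with probabilities $1/|\psi|$. For a given $p$, none of them does so with probability at least $e^{-2D_1}-o(1)$.

Choose $r'$ so that $(1-e^{-2D_1})^{r'}$ is small. Then choose $r'$ primes so large that the sum of (11) is small. With probability close to one, $f_k$ has no place of degree below $D_1$ over one of these primes. This proves the first assertion.

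For the second, Lemma 2.1 and (7) show that $f_{k-1}$ has on average at most $9+o(1)$ roots in $\mathbb F_p^\times$. So, except with probability $O(1/p)+o(1)$, at least $p/3$ quadratic nonresidues are not roots of $f_{k-1}$. By (7), one of them is a simple root of $f_k$ with probability at least $1/5$, asymptotically independently for different large primes. Using many primes, we find such a root with probability close to one.

Suppose also that $f_k$ is irreducible, with root $\theta$. Hensel's lemma embeds $\mathbb Q(\theta)$ into $\mathbb Q_p$ so that $\theta$ is a nonsquare. Thus $f_k(z^2)$ is irreducible. □

### 2.3. A large factor from the prime 2

In the bipartite model, call $H$ *certified* if $f_H\bmod2$ has an irreducible factor $\psi$ with
$$(1-\varepsilon)k\le\deg\psi\le(1-\varepsilon/2)k.$$
In the symmetric model, use the same condition with $k/2$ in place of $k$, and require in addition that $f_H$ does not belong to the ideal $(2,\psi)^2$ of $\mathbb Z[z]$. By the prime polynomial theorem, in either model the sum of $2^{-\deg\psi}$ over the eligible $\psi$ tends to
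$$\delta=\log\frac{1-\varepsilon/2}{1-\varepsilon}>0.$$

**Proposition 2.4.** *If $H$ is certified and $k$ is large, then $f_H$ has an irreducible factor in $\mathbb Z[z]$ of degree at least $(1-\varepsilon)k$. Moreover, $\mathbb P(H\text{ is certified}\mid\mathcal F_{k-1})\to\delta$ in probability.*

**Proof.** Write $f=f_{k-1}$ and $M=M_{k-1}$. Let $f_b$ be the value of $f_H$ when the last vector is $b$, and let $\mathbf 1$ be the all-ones vector.

*The bipartite model.* The first assertion is clear. Over $\mathbb F_2$, the map $T(b)=zf\,b^\top Rb$ is linear and takes values in the polynomials of degree below $k$. We claim that
$$\mathbb E\,|\ker T|=O(k).\tag{12}$$

Fix $x_0\ne0,\mathbf 1$, and obtain $x_1,x_2,\dots$ by applying $B_{k-1}^\top$ and $B_{k-1}$ alternately. Since $x_0^\top M^ix_0=x_i^\top x_i$, we have $x_0\in\ker T$ exactly when all $x_i$ have even weight. Let $\mathcal E_i$ be the event that $x_0,\dots,x_i$ have even weight and that, on each side, they are linearly independent together with $\mathbf 1$.

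Given these vectors and $\mathcal E_i$, the vector $x_{i+1}$ is uniform subject to its inner products with the earlier vectors on its side. So it has even weight with probability $1/2$, and it destroys the independence with probability $O(2^{i-k})$. Thus $\mathbb P(\mathcal E_i)\le2^{-i}$. Independence is destroyed within $2m$ steps, so $\mathbb P(x_0\in\ker T)=O(k2^{-k})$. This proves (12).

Hence whp the image of $T$ has codimension $s\le\sqrt k$ in $\mathbb F_2[z]/(zf)$. The image is stable under multiplication by $z^2$, because $T(Mb)\equiv z^2T(b)\pmod{zf}$. By the Cayley–Hamilton theorem on the quotient, it contains all multiples of some polynomial of degree $2s$. Therefore $f_b=zf+T(b)$ is uniform modulo each eligible $\psi$. At most one eligible $\psi$ can divide $f_b$, and the limit $\delta$ follows.

*The symmetric model.* Modulo $2$, we have $b^\top M^{2i}b=\mathbf 1^\top M^ib$ and $b^\top M^{2i+1}b=0$. Consequently,
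$$b^\top Rb\equiv z(\mathbf 1^\top Rb)^2,\qquad f_b\equiv zf\,(1+\mathbf 1^\top Rb)^2\pmod 2.\tag{13}$$
By induction, $f_b\bmod2$ is a square or $z$ times a square. So an eligible $\psi$ that divides it does so twice. If $\psi$ divided two of the irreducible integer factors of $f_b$, we would have $f_b\in(2,\psi)^2$. For certified $H$, a single factor is therefore divisible by $\psi^2$ modulo $2$. This proves the first assertion.

Let $\mu$ be the minimal polynomial of $\mathbf 1$ under $M$ over $\mathbb F_2$. Given linearly independent vectors $\mathbf 1,\dots,M^i\mathbf 1$, the next iterate is uniform on an affine subspace of codimension $i+1$. It lies in their span with probability $O(2^{2i-k})$. Thus $\deg\mu\ge k/2-\sqrt k$ whp.

We condition on such an $M$. The polynomial $u=\mu\,(1+\mathbf 1^\top Rb)$ is uniform among the monic polynomials of degree $\deg\mu$ over $\mathbb F_2$. By (13), $f_b\equiv(zf/\mu^2)u^2$. Taking $u=\mu+1$ shows that $zf/\mu^2$ is a polynomial, and its degree is at most $2\sqrt k$. Hence an eligible $\psi$ divides $f_b$ exactly when it divides $u$. These events are disjoint and have probabilities $2^{-\deg\psi}$.

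It remains to show that the condition $f_b\notin(2,\psi)^2$ removes a negligible part. Fix $D$. Let $h\in\mathbb F_2[z]$ be a nonzero multiple of $z$ of degree at most $D$, and put $y=h(M)\mathbf 1$. Since $\mathbf 1^\top M^i\mathbf 1$ is even for $i\ge1$, we have $\mathbf 1^\top Ry\equiv0$. So $b$ and $b+y$ give the same $u$.

The integer polynomial $q(b)=f\,b^\top Rb$, taken modulo $4$, depends only on $b\bmod2$. By (13), $q(y)$ is divisible by $2$. Therefore
$$f_{b+y}-f_b\equiv2t\pmod4,\qquad t=q(y)/2+f\,b^\top Ry.$$
Modulo $2$, we have $b^\top Ry=hu/\mu+h_1$, where $h_1$ is a polynomial of the same degree as $h$. Since $\mu\mid f$ modulo $2$, whenever $\psi\mid u$ we obtain
$$t\equiv q(y)/2+fh_1\pmod{(2,\psi)}.$$
The right-hand side is a nonzero polynomial over $\mathbb F_2$, because $\deg q(y)<\deg f$. It has degree at most $k+D$, and it belongs to a list of at most $4^{D+1}$ polynomials that depends only on $M$.

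Only $O(4^D)$ eligible $\psi$ divide a member of the list, and they contribute probability $o(1)$. For any other eligible $\psi\mid u$, the polynomials $f_b$ and $f_{b+y}$ cannot both lie in $(2,\psi)^2$, since that would force $t\in(2,\psi)$. The vectors $y$, together with zero, form a space with $2^D$ elements. So the condition removes a proportion at most $2^{-D}+o(1)$, and $D$ is arbitrary. □

**Corollary 2.5.** *In both models, $f_H$ is irreducible with probability at least $\delta-o(1)$. Let $H^+$ be obtained by adding one more random vertex or column. Whp, $f_{H^+-v}$ is irreducible for at least $(\delta-o(1))k$ of its vertices or columns $v$.*

**Proof.** By Theorem 2.3 and Proposition 2.4, the event that $H$ is certified and $f_H$ is reducible has probability $o(1)$. For $v\ne w$, the graphs $H^+-v$ and $H^+-w$ are independent given $H^+-v-w$. Both are thus certified with probability $\delta^2+o(1)$. The conclusion follows from the inequalities of Chebyshev and Markov. □

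## 3. Recovering a graph from characteristic polynomials

From now on, $G$ is a uniform graph on $n$ vertices, or a uniform bipartite graph with two sides of $n$ vertices. In the first case, "side" means the whole vertex set. Let $\bar A$ be half the all-ones matrix in the first case, and $\mathbb EA_G$ in the second.

We use the following standard facts.

* There is an absolute $C_0$ such that $\|A_G-\bar A\|\le C_0\sqrt n$ whp [20].
* The Hanson–Wright inequality [20]: if $\xi$ has independent centered entries bounded by $1$, then $\xi^\top F\xi$ deviates from its mean by more than $x$ with probability at most $2\exp(-c\min\{x^2/\|F\|_F^2,\,x/\|F\|\})$.
* The empirical eigenvalue distribution of $A_G/\sqrt n$ converges in probability to a law with a density, by the theorems of Wigner and Marchenko–Pastur [1].
* Esseen's inequality [18]: a random vector $Z\in\mathbb R^r$ lies in a given ball of radius $x$ with probability at most $C_rx^r\int_{\|t\|\le1/x}|\mathbb E\,e(t^\top Z)|\,dt$.

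### 3.1. Recognizing relations between deleted sets

Put $r=30$, $s_i=C_0+1+i$ and $z_i=s_i\sqrt n$ for $1\le i\le r$. Consider vertex sets with $|S_1|+|S_2|=|S_3|+|S_4|\le5$. We say that they *pass the test* if
$$\left|\frac{\varphi_{G-S_1}(z_i)\,\varphi_{G-S_2}(z_i)}{\varphi_{G-S_3}(z_i)\,\varphi_{G-S_4}(z_i)}-1\right|\le n^{-0.9}\qquad(1\le i\le r).$$
The outcome depends only on $n$ and the four polynomials.

**Proposition 3.1.** *Whp, the quadruples that pass the test are exactly those with $1_{S_1}+1_{S_2}=1_{S_3}+1_{S_4}$.*

**Proof.** Let $T$ be the union of the four sets, and put $R=(zI-A_{G-T})^{-1}$ with $z=z_i$. Apart from one or two eigenvalues near $\pm n/2$, the spectrum of $G-T$ lies in $[-C_0\sqrt n,C_0\sqrt n]$. So $\|R\|\le n^{-1/2}$.

Let $u$ be the all-ones vector, or the difference of the indicators of the two sides. Then $\|A_{G-T}u\mp(n/2)u\|=O(n)$, which gives $\|Ru\|=O(n^{-1/2})$.

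For $y\in T$, let $b_y$ be the indicator of its neighborhood in $G-T$. By the Hanson–Wright and Hoeffding inequalities, whp for all $T$ of size at most $10$,
$$z-b_y^\top Rb_y=m_0+O(\log^2n),\qquad b_y^\top Rb_{y'}=O(\log^2n)\quad(y\ne y').\tag{14}$$
Here $m_0\asymp\sqrt n$ is $z$ minus a quarter of the trace of $R$ on one side. In the bipartite case, the traces on the two sides differ by $O(1/z)$.

Put $c=1_{S_1}+1_{S_2}-1_{S_3}-1_{S_4}$, so that $\sum c_y=0$. Take Schur complements with respect to $G-T$ and use (14). The logarithm of the ratio in the test equals
$$m_0^{-1}\sum_{y\in T}c_y\,b_y^\top Rb_y+O(n^{-1}\log^4n).$$
Thus the quadruple passes if $c=0$. If it passes and $c_y\ne0$, then $(b_y^\top R(z_i)b_y)_{i\le r}$ lies in a ball of radius $O(n^{-0.4})$ whose center does not depend on $b_y$.

For $t\in\mathbb R^r$, let $F_t$ be the diagonal block of $\sum t_iR(z_i)$ on the side carrying $b_y$. Whp, for all $T$ and $t$,
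$$\text{the off-diagonal part of }F_t\text{ has Frobenius norm at least }c_0\|t\|.\tag{15}$$
To see this, apply (14) to $G-T$ with two vertices removed. It shows that the diagonal entries of $F_t$ differ by $o(n^{-1/2})\|t\|$. The squared norm in (15) is therefore the empirical variance of the eigenvalues of $\sqrt nF_t$, up to $o(\|t\|^2)$. By interlacing, this converges, uniformly in $T$, to the variance of
$$\sum_i\frac{t_i}{s_i-x}\qquad\text{or}\qquad\sum_i\frac{t_is_i}{s_i^2-x^2}$$
under the limiting law. That variance is a positive definite form in $t$, which proves (15).

Condition on $G-T$ satisfying the norm bound and (15). Choose a partition $I,J$ with $\|F_t^{I,J}\|_F\ge c_0\|t\|/2$. For $\|t\|\le n^{0.4}$, we have $\|F_t\|=O(\|t\|n^{-1/2})=O(n^{-0.1})$. Outside an event of probability $O(\exp(-n^{0.1}))$, the vector $F_t^{I,J}\xi$ has entries of size at most $1/8$ and norm at least $c_1\|t\|$. So (2) gives
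$$|\mathbb E\,e(b_y^\top F_tb_y)|\le e^{-c_2\|t\|^2}+O\big(e^{-n^{0.1}/4}\big).$$
By Esseen's inequality, the ball has probability $O(n^{-12})$. There are only $O(n^{10})$ quadruples. □

### 3.2. The lattice generated by a set of vertices

For fixed $K$, whp $G$ has the following property:
$$0\ne\chi\in(\mathbb R/\mathbb Z)^{V(G)},\ \ |\operatorname{supp}\chi|\le K\quad\Longrightarrow\quad|\operatorname{supp}A_G\chi|\ge n/3.\tag{16}$$
Indeed, the possible neighborhoods within any $K$-set occur with asymptotically equal frequencies. Of two neighborhoods that differ in exactly one point of $\operatorname{supp}\chi$, at most one gives the sum zero.

**Lemma 3.2.** *For each $\eta\in(0,1)$ there are $K$ and $L$ with the following property. Let $A$ be a symmetric integer matrix of order $d$. Suppose that there is no nonzero $\chi\in(\mathbb R/\mathbb Z)^d$ such that $\chi$ and $A\chi$ vanish outside a common set of size $K$. Then $\mathbb P(b\in\Lambda)\le\eta$ for every $A$-invariant subgroup $\Lambda\subseteq\mathbb Z^d$ of index greater than $L$, possibly infinite.*

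**Proof.** Let $g_i$ be the image of the $i$-th coordinate vector in $\Gamma=\mathbb Z^d/\Lambda$, and put $u=\lceil4/\eta\rceil$. Choose a maximal family of disjoint blocks of at most $u$ indices, such that the $g_i$ of each block generate more than $u$ elements.

Suppose that there are at least $w$ blocks. By Fourier inversion and Hölder's inequality, some block $I$ satisfies
$$\mathbb P(b\in\Lambda)\le\int\prod_{i\in I}|\cos\pi\chi(g_i)|^w\,d\chi,$$
where the integral is over the characters $\chi:\Gamma\to\mathbb R/\mathbb Z$.

There is a set $X$ of $u$ elements that are words of length at most $u$ in the $g_i$, $i\in I$. If all these $\chi(g_i)$ are within $1/(8u)$ of zero, then $|\sum_{x\in X}e(\chi(x))|^2\ge u^2/2$. By Parseval's identity, such characters have measure at most $2/u$. Hence the integral is at most $2/u+\cos^w(\pi/(8u))$, which is at most $\eta$ for a suitable $w=w(\eta)$.

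If there are fewer than $w$ blocks, the $g_i$ outside a set of size $K=uw$ generate a subgroup $\Gamma_0$ with at most $u$ elements. By hypothesis, no nonzero character vanishes on $\Gamma_0+A\Gamma_0$. So $|\Gamma|\le u^2$, and we take $L=u^2$. □

For a set $V$ of vertices, let $\Lambda_V$ be the group generated by the vectors $A_G^ie_v$, with $v\in V$ and $i\ge0$.

**Proposition 3.3.** *For each $\alpha\in(0,1/10)$ there is $L$ such that whp $\Lambda_V$ has index at most $L$ in $\mathbb Z^{V(G)}$ for every $V$ with at least $\alpha n$ vertices on each side.*

**Proof.** We may suppose that $V$ has exactly $t=2\lfloor\alpha n/2\rfloor$ vertices on each side. Let $A=A_{G-V}$, of order $d$. The index of $\Lambda_V$ is that of the $A$-invariant subgroup of $\mathbb Z^d$ generated by the neighborhoods of the vertices of $V$. This subgroup contains $t$ independent uniform Boolean vectors $b_1,\dots,b_t$. In the bipartite case, each is the sum of a row neighborhood and a column neighborhood. Let $\Lambda_i$ be the invariant subgroup generated by $b_1,\dots,b_i$.

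Choose a small $\eta$, and take $K,L$ from Lemma 3.2. By (16), whp its hypothesis holds for all $V$ at once. There are at most $4^n$ sets $V$. So it suffices to bound by $O(5^{-n})$ the probability that a fixed $V$ satisfies this hypothesis but not the conclusion.

*Eigenspaces are small.* Put $s=2\lceil n^{0.7}\rceil$, and fix an element $\lambda$ of a field. If $\dim\ker(A-\lambda I)\ge s$, there is a set $J$ of $s$ coordinates that are independent on the kernel. In the bipartite case we can take $s/2$ on each side: the kernel projects injectively to each side if $\lambda\ne0$, and it splits equally between the sides if $\lambda=0$.

The columns of $A-\lambda I$ indexed by $J$ are combinations of the others. By symmetry, the $J\times J$ block is then determined by the remaining entries. So the event has probability at most $4^n2^{-s^2/4}$. By a union bound, we may assume that all eigenspaces have dimension below $s$ over all fields with at most $\exp(n^{1.35})$ elements. Reduction modulo a prime above $2$ gives the same bound for the real eigenspaces. We condition on such an $A$.

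*The index becomes finite.* For each real eigenvalue, consider the space of its eigenvectors orthogonal to $\Lambda_i$. While this space is nonzero, its dimension drops at the next step with conditional probability at least $1-\eta$, by Lemma 3.2. It survives $t/2$ steps with probability at most $2^t\eta^{t/3}$. If none of these spaces survives, then $\Lambda_{t/2}$ has full rank. Its index is at most $\exp(Cn^2\log n)$ by Hadamard's inequality.

*Large simple quotients disappear.* Regard $\mathbb Z^d/\Lambda_{t/2}$ as a $\mathbb Z[z]$-module, with $z$ acting as $A$. Its support has $O(n^2\log n)$ maximal ideals $\mathfrak m$. For each of them and $i\ge t/2$, the space $\mathbb Z^d/(\Lambda_i+\mathfrak m\mathbb Z^d)$ has dimension at most $s$ over the residue field. For fields with more than $\exp(n^{1.35})$ elements, this follows from the bound on the index.

If the residue field has more than $L$ elements, Lemma 3.2 again shows that this space survives the remaining steps with probability at most $2^t\eta^{t/3}$. If none survives, all composition factors of $\mathbb Z^d/\Lambda_t$ have at most $L$ elements.

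*The remaining quotients.* If the index of $\Lambda_t$ still exceeds $L$, then $\Lambda_t$ lies in an invariant subgroup of index in $(L,L^2]$. There are boundedly many modules $\Gamma$ of such a size. Each admits at most $|\Gamma|^s$ homomorphisms from $\mathbb Z^d$, by induction along a composition series. So there are $e^{o(n)}$ such subgroups, and each contains all the $b_i$ with probability at most $\eta^t$.

The total failure probability is at most $e^{o(n)}2^t\eta^{t/3}$. This is less than $5^{-n}$ when $\eta=\eta(\alpha)$ is small. □

**Theorem 3.4.** *Fix $\alpha\in(0,1/10)$. Whp $G$ has the following property. Suppose that $\varphi_G$ is irreducible and that $G'$ is any graph with $\varphi_{G'}=\varphi_G$. Suppose also that, for at least $\alpha n$ vertices $v$ on each side, there is a vertex $v'$ with $\varphi_{G'-v'}=\varphi_{G-v}$. Then $G'$ is isomorphic to $G$.*

**Proof.** Let $V$ be the set of these vertices. Write $A=A_G$ and $A'=A_{G'}$, both of order $d$. Both graphs are connected, so they have positive unit Perron vectors $x$ and $x'$ for their common spectral radius $\rho$. Since $x_v^2=\varphi_{G-v}(\rho)/\varphi_G'(\rho)$, we have $x_v=x'_{v'}$ for $v\in V$.

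The spectral projections $xx^\top$ and $x'x'^\top$ have entries in $\mathbb Q(\rho)$, and their Galois conjugates are all the other spectral projections. Hence
$$(A^i)_{vw}=(A'^i)_{v'w'}\qquad(v,w\in V,\ i\ge0).$$
So $A^ie_v\mapsto A'^ie_{v'}$ defines an isometry from $\Lambda_V$ into $\mathbb Z^d$. By Proposition 3.3, $\Lambda_V$ has index $\ell\le L$. The isometry therefore extends to an orthogonal matrix $Q$ with $QA=A'Q$.

The rows of $Q$ are unit vectors in the dual lattice of $\Lambda_V$. Their entries lie in $\ell^{-1}\mathbb Z$, so each row has at most $L^2$ nonzero entries. Modulo $\mathbb Z^d$, the rows generate an $A$-invariant group with at most $L$ elements. This group is generated by at most $L$ rows, so all its elements vanish outside a common set of size $L^3$. By (16), it is trivial.

Thus $Q$ is integral, and so it is a signed permutation matrix. Taking absolute values in $A'=QAQ^\top$ gives the isomorphism. □

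## 4. Application to Pareto spectra

### 4.1. Two properties of random graphs

**Lemma 4.1.** *Whp, $\rho(G-S)=\rho(G)-\beta|S|+o(1)$ uniformly for $|S|\le4$. Here $\beta=1/2$ in the symmetric case and $\beta=1/4$ in the bipartite case.*

**Proof.** Let $H$ be obtained from $G$ by deleting at most three vertices, and let $\nu$ be its order. Let $x$ and $x'$ be the unit Perron vectors of $H$ and $H-v$, the latter extended by zero. If $b$ is the indicator of the neighborhood of $v$, the eigenvalue equations give
$$\big(\rho(H)-\rho(H-v)\big)\,x^\top x'=\frac{(b^\top x)(b^\top x')}{\rho(H)}.$$
Since $\|A_G-\bar A\|=O(\sqrt n)$, both vectors are within $o(1)$ of $\mathbf 1/\sqrt\nu$ in norm. All degrees, and $\rho(H)$, are $(1/2+o(1))n$. So the difference of the radii is $n/(2\nu)+o(1)$. □

The next lemma is a standard form of asymmetry. In the bipartite case, we consider only maps that preserve or exchange the sides. Whp this covers all the isomorphisms concerned, because the subgraphs are connected.

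**Lemma 4.2.** *The expected number of isomorphisms $G-S\to G-T$ with $|S|=|T|\le4$, other than identity maps, tends to zero.*

**Proof.** There are at most $(2n+1)^{2t+4}$ candidate maps $\iota$ that move exactly $t\ge1$ vertices. Each moves at least $tn/3$ potential edges. We can therefore find at least $tn/9$ disjoint pairs consisting of a potential edge and its image. So $\iota$ is an isomorphism with probability at most $2^{-tn/9}$. Now sum over $t$. □

### 4.2. Proof of Theorem 1.5

A *base* is a single vertex in the symmetric case, and a pair consisting of one row and one column in the bipartite case. Let $a\in\{1,2\}$ be its size, so that there are $n^a$ bases.

A vertex $v\notin S$ is a *child* of the base $S$ if $f_{G-S-v}$ is irreducible. For bipartite graphs, $f$ always refers to the smaller Gram matrix. A base $S$ is *useful* if:

* $\varphi_{G-S}$ is irreducible;
* $S$ has at least $\delta n/2$ children on each side;
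* $G-S$ has the property in Theorem 3.4 with $\alpha=\delta/4$.

By Corollary 2.5, whp $f_{G-S}$ is irreducible for at least $(\delta-o(1))n^a$ bases. In the bipartite case, apply the corollary after deleting each row, and use Markov's inequality. By Theorem 2.3, Corollary 2.5 and Theorem 3.4, the probability that a given base has irreducible $f_{G-S}$ but is not useful is $o(1)$. Hence whp there are at least $\delta n^a/2$ useful bases.

Call $G$ *typical* if it has this many useful bases, satisfies the conclusions of Proposition 3.1 and Lemma 4.1, and admits no nonidentity isomorphism $G-S\to G-T$ with $|S|=|T|\le4$. Then $G$ is typical whp.

*Step 1: matching the polynomials.* Let $G$ and $G'$ both be typical, and suppose that their largest values agree as in the theorem. In particular, $\rho(G)=\rho(G')$. By Proposition 1.2, Lemma 4.1 and monotonicity of the spectral radius, these values include $\rho(G-S)$ for every $|S|\le a+1$. For each such $S$, choose $S'$ with
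$$\rho(G'-S')=\rho(G-S).$$
Lemma 4.1 gives $|S'|=|S|$.

Suppose that $S$ is a useful base, or a useful base together with a child. Then $f_{G-S}$ is irreducible. It has a root in common with $f_{G'-S'}$, whose degree is no larger. So these polynomials are equal, and
$$\varphi_{G'-S'}=\varphi_{G-S}.\tag{17}$$
Distinct bases have distinct polynomials, by Proposition 3.1 with $S_2=S_4=\emptyset$. Thus $S\mapsto S'$ is injective on useful bases.

*Step 2: matching the children.* Call $v$ *frequent* if it is a child of at least $n^{a-1/2}$ useful bases. If $S_1$ and $S_2$ are two of these, then $(S_1\cup\{v\},S_2,S_2\cup\{v\},S_1)$ passes the test in $G$. By (17), the matched quadruple passes in $G'$. Proposition 3.1 shows that
$$1_{(S\cup\{v\})'}-1_{S'}$$
is the same vector for all useful bases $S$ having $v$ as a child.

If this vector had a negative entry at $y$, all the corresponding sets $S'$ would contain $y$. This is impossible, since only $O(n^{a-1})$ sets of size $a$ contain $y$. Hence $(S\cup\{v\})'=S'\cup\{v'\}$ for a single vertex $v'$.

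There are $o(n^{a+1})$ pairs formed by a useful base and a child that is not frequent. So all but $o(n^a)$ useful bases have at least $\delta n/4$ frequent children on each side. For each of them, (17) and Theorem 3.4 give an isomorphism $G-S\to G'-S'$.

*Step 3: gluing.* Choose three pairwise disjoint bases $S_1,S_2,S_3$ of this kind, with isomorphisms $\iota_1,\iota_2,\iota_3$. Since $G$ is typical, $\iota_i^{-1}\iota_j$ is the identity wherever it is defined. For $i\ne j$, this forces $\iota_j(S_i)=S_i'$. It follows that $\iota_i$ and $\iota_j$ agree outside $S_i\cup S_j$.

The three maps therefore combine into a single map on $V(G)$. Any two vertices lie outside one of the $S_i$, so this map is an isomorphism from $G$ to $G'$. In the bipartite case it preserves or exchanges the sides, since the graphs $G-S_i$ are connected.

*Step 4: competitors that are not typical.* Let $N$ be the number of labeled objects divided by the order of the group of allowed symmetries. Thus $N=2^{\binom n2}/n!$ or $N=2^{n^2}/(2\,n!^2)$. By Burnside's lemma and Lemma 4.2, there are $(1+o(1))N$ isomorphism classes. At least $(1-o(1))N$ of them are typical, so only $o(N)$ are not.

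We have shown that distinct typical classes have distinct lists of largest values. Each remaining class can therefore share its list with at most one typical class. Hence only $o(N)$ classes fail to be determined, and they contain a proportion $o(1)$ of the labeled objects. □

The theorem compares objects of the same order. It leaves open whether every connected graph is determined by its complementarity spectrum.
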